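# Almost Sure Approachability under Optimal Growth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sequential game with random-variable payoffs, let $\sigma_n$ bound the $L_2$-norm of the payoff at stage $n$. Lehrer (2002) derives almost sure approachability from Blackwell's condition when $\sigma_n^2=O(n^{1/3-\delta})$. We prove that for a closed convex target it suffices that $\sum\sigma_n^2\log^2 n/n^2<\infty$, and that this condition is exact when $\sigma_n/n$ is non-increasing. A new strategy is needed, since Blackwell's can fail when $\sigma_n^2=O(n^{1/2})$. For non-convex targets, and for games with inactive coordinates, Kolmogorov's condition enables the average payoff to follow a sequence of points of the target almost surely. Two conjectures of Lehrer are settled.

## 1 Introduction

Blackwell (1956) showed that in a repeated game with vector payoffs, a one-stage separation condition enables player 1 to bring the average payoff close to a target set $C$. Lehrer (2002) let the payoffs be random variables on a probability space $\Omega$, and asked for more than convergence in norm. Each point of $\Omega$ is a separate criterion, and the gap between the average payoff and its projection on $C$ should vanish at almost every one of them. He also allowed criteria to be inactive at some stages.

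Lehrer states two theorems on such games. (Our numbering of his results follows the version of February 27, 2002.) His Theorem 5 concerns games in which all points are always active, and requires the payoff norms $\sigma_n$ to satisfy $\sigma_n^2=O(n^{1/3-\delta})$. His Theorem 6 allows inactive points, but requires all payoffs to be dominated by one function in $L_2$. It is derived from his Theorem 4, which assumes that $C$ "respects $L_2$-boundedness."

Our main result, Theorem 1, replaces the first growth condition, for every closed convex target, by

$$\sum_n \frac{\sigma_n^2\log^2 n}{n^2}<\infty. \tag{1.1}$$

In particular, the exponent $1/3$ becomes $1$. Theorem 3 is the converse. If $\sigma_n/n$ is non-increasing and (1.1) fails, then in some game a convex cone satisfies Blackwell's condition and is not approachable by any strategy.

The logarithm in (1.1) comes from the projection. Theorem 2 shows that under Kolmogorov's condition $\sum\sigma_n^2/n^2<\infty$, or its analogue with inactive points, player 1 can make the average payoff follow *some* sequence of points of $C$ almost surely. This does not require convexity. For sets that respect $L_2$-boundedness it yields approachability in Lehrer's sense, with no dominating function.

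Some restriction on $C$ cannot be avoided. We give a compact non-convex counterexample to Lehrer's Theorem 5 as stated, and a compact convex counterexample to his conjecture that convexity suffices in his Theorem 4. He also conjectured that Kolmogorov's condition suffices for a sequence obeying Blackwell's inequality to have averages that converge to the origin. This is false, and the critical exponent is $1/2$. The corresponding assertion about games is true, by Theorem 2.

Almost sure approachability has been used for calibration and for regret minimization against large families of tests (Lehrer, 2001 and 2003). Perchet (2014) surveys the theory, including the infinite dimensional case and activation for product sets. Rakhlin, Sridharan and Tewari (2011) relate approachability in the norm of a Banach space to martingale convergence. We know of no earlier determination of the growth that almost sure approachability permits.

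Several earlier ideas enter the proofs. Bernstein and Shimkin (2015) approach a convex set by steering toward auxiliary points of it, and Lemma 1 is a version of their stage rule. Lemma 2 adapts the control with a guide of Krasovskii and Subbotin (1988). For the link between Blackwell's condition and differential games see As Soulaimani, Quincampoix and Sorin (2009). Using a pathwise martingale argument as a strategy is a theme of Shafer and Vovk (2001) and Vovk and Shafer (2005). Condition (1.1) and the dyadic decomposition come from the work of Rademacher (1922) and Menshov (1923) on orthogonal series, and Tandori (1972) showed the sharpness of (1.1) in the strong law for orthogonal variables. The main new step is a strategy under which the *non-linear* projection errors obey the Rademacher–Menshov estimate.

Section 2 describes the model. The geometric statements, which involve no players, are in Section 3. They are applied to games in Sections 4 and 5. Section 6 shows that the conditions cannot be weakened, and Section 7 contains final remarks.

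## 2 Games with Random-Variable Payoffs

Let $(\Omega,\mathcal F,\mu)$ be a probability space, and let $L_2$ be its real Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The abbreviation "a.s." refers to $\mu$. Logarithms are to base 2. The target $C\subseteq L_2$ is a non-empty closed set in which every $f\in L_2$ has a closest point. We fix such a point and call it $Pf$. If $C$ is convex, then $P$ and $I-P$ are non-expansive and

$$\langle f-Pf,\,c-Pf\rangle\le0,\qquad \|f-c\|^2\ge\|f-Pf\|^2+\|Pf-c\|^2\qquad(c\in C). \tag{2.1}$$

The action sets $S_1,S_2$ are finite or countable. This assumption serves only to avoid questions of measurability. The history of actions before stage $n$ determines a $\{0,1\}$-valued random variable $\chi_n$, which marks the *active* points. It also determines a norm-bounded family of payoffs $Y_n(i,j)\in L_2$, $(i,j)\in S_1\times S_2$, that vanish where $\chi_n=0$. The history is suppressed in the notation. For $p\in\Delta(S_1)$ let $Y_n(p,j)=\sum_i p(i)Y_n(i,j)$, and let $Y_n$ be the realized payoff. With $0/0=0$ and $\bar Y_0=0$, put

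$$N_n=\sum_{k\le n}\chi_k,\qquad w_n=\frac{\chi_n}{N_n},\qquad \bar Y_n=\frac{Y_1+\dots+Y_n}{N_n}=(1-w_n)\bar Y_{n-1}+w_nY_n .$$

Given a play, let $\Omega_\infty=\{N_n\to\infty\}$. At each point the non-zero weights are $1,\frac12,\frac13,\dots$. Hence $\sum w_n^2\le2$ everywhere and $\sum w_n=\infty$ on $\Omega_\infty$.

A strategy assigns a mixed action to each history. A pair of strategies induces a distribution over plays, whose expectation is denoted by $E$.

**Definition 1** (Lehrer). $C$ is *approachable* if player 1 has a strategy such that, against every strategy of player 2 and along almost every play, $\bar Y_n-P\bar Y_n\to0$ a.s. on $\Omega_\infty$.

**Definition 2.** $C$ is *traceable* if the same holds with $P\bar Y_n$ replaced by some points $c_n\in C$ that are determined by the first $n$ stages.

**Definition 3.** $C$ satisfies *Blackwell's condition* if after every history and for every $f\in L_2$,

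$$\inf_{p\in\Delta(S_1)}\ \sup_{j\in S_2}\ \big\langle f-Pf,\ w_n\big(Y_n(p,j)-Pf\big)\big\rangle\le0. \tag{B}$$

**Remarks.**

a. Lehrer permits an error term $\varepsilon_n$ on the right of (B). For convex $C$ this is no more general. Indeed, $Pf+t(f-Pf)$ has projection $Pf$ for all $t>0$, and applying the inequality at that point replaces $\varepsilon_n$ by $\varepsilon_n/t$.

b. Lehrer's Theorem 6 quantifies over all $f\in L_2$, but displays the inequality at the current average. We read it as holding for all $f$, as in his Theorem 5. Example 1 shows that the difference matters under our growth conditions.

## 3 The Geometric Principles

### 3.1 Converging to a convex set

Let $C$ be convex, $g_n\in L_2$ and $y_n\in C$. Write

$$\bar g_n=\frac{g_1+\dots+g_n}{n},\qquad u_n=n(\bar g_n-P\bar g_n),\qquad \xi_n=g_n-y_n.$$

For $m\ge0$ let $\mathcal D_m$ be the family of integer intervals $(s,t]\subseteq(2^m,2^{m+1}]$ such that $t-s$ is a power of 2 that divides $s$. It consists of $m+1$ partitions of $(2^m,2^{m+1}]$, one for each length. Set $\theta_1=0$ and, for $2^m<n\le2^{m+1}$,

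$$\theta_n=\frac1{m+1}\sum_{(s,t]\in\mathcal D_m:\ n\in(s,t]}\Big(u_s+2\sum_{s<k<n}\xi_k\Big). \tag{3.1}$$

Note that $\theta_n$ depends only on the $g_k$ and $y_k$ with $k<n$.

**Proposition 1.** *For every $m\ge0$,*

$$\Big\|\max_{2^m<n\le2^{m+1}}|u_n|\Big\|^2\le4(m+1)^2\sum_{n\le2^{m+1}}\big(\langle\theta_n,\xi_n\rangle+\|\xi_n\|^2\big).$$

**Proof.** Fix $1\le s<t$ and let $\Delta=\sum_{s<n\le t}\xi_n$. The point

$$c=\frac1t\Big(sP\bar g_s+\sum_{s<n\le t}y_n\Big)$$

belongs to $C$, and $t(\bar g_t-c)=u_s+\Delta$. By (2.1),

$$\|u_s+\Delta\|^2\ge\|u_t\|^2+\|u_s-u_t+\Delta\|^2\ge\|u_t\|^2+\tfrac12\|u_t-u_s\|^2-\|\Delta\|^2.$$

Rearranging, and then expanding $\|\Delta\|^2$, gives

$$\begin{aligned}\tfrac12\|u_t-u_s\|^2+\|u_t\|^2-\|u_s\|^2&\le2\langle u_s,\Delta\rangle+2\|\Delta\|^2\\&=2\sum_{s<n\le t}\Big(\Big\langle u_s+2\sum_{s<k<n}\xi_k,\ \xi_n\Big\rangle+\|\xi_n\|^2\Big).\end{aligned} \tag{3.2}$$

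Let $Z_m=\sum_{(s,t]\in\mathcal D_m}\|u_t-u_s\|^2$. Sum (3.2) over $\mathcal D_m$ and divide by $m+1$. The terms $\|u_t\|^2-\|u_s\|^2$ telescope in each partition, so

$$\frac{Z_m}{2(m+1)}+\|u_{2^{m+1}}\|^2-\|u_{2^m}\|^2\le2\sum_{2^m<n\le2^{m+1}}\big(\langle\theta_n,\xi_n\rangle+\|\xi_n\|^2\big).$$

Add these inequalities for $0,\dots,m$, discard $Z_0,\dots,Z_{m-1}$, and use $\|u_1\|\le\|\xi_1\|$. This yields

$$\frac{Z_m}{2(m+1)}+\|u_{2^{m+1}}\|^2\le2\sum_{n\le2^{m+1}}\big(\langle\theta_n,\xi_n\rangle+\|\xi_n\|^2\big). \tag{3.3}$$

If $2^m<n\le2^{m+1}$, then $(n,2^{m+1}]$ is a disjoint union of at most $m$ members of $\mathcal D_m$. By the Cauchy–Schwarz inequality, pointwise,

$$u_n^2\le(m+1)\Big(u_{2^{m+1}}^2+\sum_{(s,t]\in\mathcal D_m}(u_t-u_s)^2\Big).$$

Take the maximum over $n$, integrate, and apply (3.3). ■

### 3.2 Convergence of a series

The next principle is a pathwise form of Doob's convergence theorem and maximal inequality. For the latter, compare Acciaio et al. (2013).

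Let $\xi_n\in L_2$. Put $I_1=[0,\infty)$, $I_2=(-\infty,0]$, and $I_k=[-1/k,1/k]$ for $k\ge3$. For each $k$, every point of $\Omega$ keeps a counter that is reset when it leaves $I_k$:

$$R_0^k=0,\qquad R_n^k=(R_{n-1}^k+\xi_n)\,\mathbf 1\{R_{n-1}^k+\xi_n\in I_k\}.$$

Since $|R_n^k|\le|\xi_1|+\dots+|\xi_n|$, the following function is in $L_2$:

$$\theta_n=\sum_{k\ge1}2^{-k}R_{n-1}^k. \tag{3.4}$$

**Proposition 2.** *With $\theta_n$ as in (3.4), the numbers $\Phi_n=\sum_{l\le n}(2\langle\theta_l,\xi_l\rangle+\|\xi_l\|^2)$ are non-negative. If they are bounded, then $M_n=\xi_1+\dots+\xi_n$ converges a.s. and $\sup_n|M_n|\in L_2$.*

**Proof.** Let $Q_n^k$ be the sum of $(R_{l-1}^k+\xi_l)^2$ over the stages $l\le n$ at which counter $k$ is reset. At stage $n$ the quantity $(R^k)^2+Q^k$ changes by exactly $2R_{n-1}^k\xi_n+\xi_n^2$. Hence

$$\Phi_n=\sum_k2^{-k}\int\big((R_n^k)^2+Q_n^k\big)\,d\mu\ge0.$$

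Suppose that $\Phi_n$ is bounded, and let $k\ge3$. By monotone convergence, $\sup_nQ_n^k<\infty$ a.s. Each reset adds more than $k^{-2}$ to $Q^k$, so a.s. there are finitely many resets. After the last one, $M_n$ stays in an interval of length $2/k$. As this holds for every $k$, the sequence $M_n$ is a.s. Cauchy.

With $M_0=0$, induction gives $R_n^1=M_n-\min_{0\le l\le n}M_l$ and $R_n^2=M_n-\max_{0\le l\le n}M_l$. Thus $\max_{l\le n}|M_l|\le R_n^1-R_n^2$. The right side is bounded in norm, and monotone convergence completes the proof. ■

### 3.3 From points of the set to closest points

**Definition 4.**

a. $C$ is *decomposable* if $\mathbf 1_Ac+\mathbf 1_{\Omega\setminus A}c'\in C$ whenever $c,c'\in C$ and $A\in\mathcal F$.

b. $C$ is *regular* if, whenever $r_k,B\in L_2$ satisfy $|r_k-r_{k-1}|\le B/k$ for all $k$, there is an a.s. finite $B'$ such that $|Pr_k-Pr_{k-1}|\le B'/k$ for all $k$.

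Points, orthants and order intervals are decomposable. A set that respects $L_2$-boundedness is regular, by part b of Lehrer's Definition 4.

**Proposition 3.** *Let $x_n\in L_2$ and $c_n\in C$.*

*(a) If $C$ is decomposable, then $|x_n-Px_n|\le|x_n-c_n|$ a.s.*

*(b) If $C$ is regular, $x_n-c_n\to0$ a.s. and $\sup_n|x_n-c_n|\in L_2$, then $x_n-Px_n\to0$ a.s.*

**Proof.** (a) Otherwise, replacing $Px_n$ by $c_n$ where the inequality fails would give a closer point of $C$.

(b) Let $D_n^*=\sup_{k\ge n}|x_k-c_k|$. By dominated convergence there are $n_1<n_2<\cdots$ with $\|D_{n_l}^*\|\le2^{-l}$. The function

$$B=1+D_1^*+\sum_lD_{n_l}^*+\sum_n2^{-n}\frac{|c_{n+1}-x_n|}{1+\|c_{n+1}-x_n\|}$$

is in $L_2$. Moreover, $|x_n-c_n|\le\varepsilon_nB$, where $\varepsilon_n=(1+\#\{l:n_l\le n\})^{-1}\to0$.

Measure the length of a vector $g$ by $\operatorname{ess\,sup}|g|/B$. Every edge of the polygonal path $c_1,x_1,c_2,x_2,\dots$ then has finite length. Walk along this path from $r_0=c_1$. At step $k$, advance along the current edge by $1/k$, or to its end if that is nearer, and call the new position $r_k$. Give each edge at least one step. Since the harmonic series diverges, every vertex is reached.

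Let $K_n$ be the set of steps on the edge from $c_n$ to $x_n$. All but the last have full length, and the last has index at least $n$. Hence $\sum_{k\in K_n}1/k\le\varepsilon_n+1/n$. Regularity, applied to $(r_k)$, gives

$$|Px_n-c_n|=|Px_n-Pc_n|\le B'(\varepsilon_n+1/n)\to0\quad\text{a.s.}\qquad■$$

**Remark.** A regular set is convex, so Remark a of Section 2 applies to it. To see this, let $f_l\to f$ in norm, and pass to a subsequence with $\sum l\|f_l-f\|<\infty$. Regularity, applied to $f,f_1,f,f_2,\dots$, gives $f_l-Pf_l\to f-Pf$ a.s. The norms converge too, so the convergence holds in $L_2$. Thus $P$ is continuous. If $c$ is any closest point to $f$, then it is the only closest point to $f+t(c-f)$ for $0<t\le1$, and letting $t\to0$ gives $c=Pf$. Finally, a subset of a Hilbert space with unique and norm-continuous closest points is convex (Asplund, 1969).

### 3.4 The reach of Blackwell's inequality

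Lehrer's argument uses only Blackwell's inequality at the current average. For convex sets, that information suffices below the exponent $1/2$ and fails at $1/2$.

**Proposition 4.** *Let $C$ be convex, $0<\delta\le\frac12$ and $f_n=\bar g_n-P\bar g_n$. Suppose that*

*(a) $\|g_n\|^2=O(n^{1/2-\delta})$; and*

*(b) $\sum_{k=2}^n(k-1)\langle f_{k-1},g_k-P\bar g_{k-1}\rangle\le O(n^{3/2-\delta})$.*

*Then $f_n\to0$ a.s.*

**Proof.** We have $n^2\|f_n\|^2\le\|(n-1)f_{n-1}+g_n-P\bar g_{n-1}\|^2$ and $\|g_n-P\bar g_{n-1}\|^2=O(n^{1/2-\delta})$. Expanding and summing gives $\|f_n\|^2=O(n^{-1/2-\delta})$. Also,

$$\|f_n-f_{n-1}\|^2\le\|\bar g_n-\bar g_{n-1}\|^2=O(n^{-3/2-\delta}).$$

Hence $\int|f_n^2-f_{n-1}^2|\,d\mu=O(n^{-1-\delta})$, and so $f_n^2$ converges a.s. The limit is zero because $\|f_n\|\to0$. ■

**Example 1.** *There is a sequence with $\|g_n\|^2=O(n^{1/2})$ and $\langle\bar g_{n-1},g_n\rangle<0$ for all $n\ge2$, such that $\limsup|\bar g_n|\ge1$ a.s.*

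Take events $E_k$ with $\mu(E_k)=1/k$ and fair signs $\epsilon_k$, all independent. The functions $\phi_k=\sqrt k\,\epsilon_k\mathbf 1_{E_k}$ are orthonormal. Put

$$n_k=1+\lfloor k^2/4\rfloor,\quad \ell_k=n_{k+1}-n_k=\lceil k/2\rceil,\quad \alpha_k=\frac{\pi}{2\ell_k},\quad \kappa_k=\Big(\frac{k+2}{k+1}\Big)^{3/(2\ell_k)}.$$

Let $g_n=T_n-T_{n-1}$, where $T_0=0$ and

$$T_{n_k+t}=(k+1)^{3/2}\kappa_k^t\big(\cos(t\alpha_k)\phi_k+\sin(t\alpha_k)\phi_{k+1}\big),\qquad0\le t\le\ell_k.$$

The definitions agree at the endpoints. Since $\ln\kappa_k\le3/(4\ell_k^2)<\alpha_k^2/2$ and $\cos\alpha_k\le e^{-\alpha_k^2/2}$, for $n_k<n\le n_{k+1}$ we have

$$\langle T_{n-1},g_n\rangle=\|T_{n-1}\|^2(\kappa_k\cos\alpha_k-1)<0,$$

$$\|g_n\|\le\|T_{n-1}\|(\alpha_k+\kappa_k-1)=O(k^{1/2})=O(n^{1/4}).$$

On $E_k$ we have $|T_{n_k}|\ge k^2\ge n_k$. By the Borel–Cantelli lemma, infinitely many $E_k$ occur a.s.

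Here $\sum\|g_n\|^2/n^2<\infty$, so the first conjecture in Section 7.1 of Lehrer (2002) is false. Consider also the game in which player 1 chooses between $g_n$ and $-g_n$. The set $\{0\}$ satisfies (B). Blackwell's strategy, which plays optimally in the game projected on $\bar Y_{n-1}$, repeats its first sign forever and does not approach $\{0\}$.

## 4 Games in Which All Points Are Active

In this section $\chi_n\equiv1$, and $\sigma_n$ are positive numbers such that $\|Y_n(i,j)\|\le\sigma_n$ for all histories and actions.

**Lemma 1.** *Let $C$ be convex and satisfy (B). After any history, and for any $\theta\in L_2$ and $\eta>0$, there are $p\in\Delta(S_1)$ and $y\in C$ such that $\|y\|\le\sigma_n$ and $\langle\theta,Y_n(p,j)-y\rangle\le\eta$ for all $j$.*

**Proof.** Let $V=\inf_p\sup_j\langle\theta,Y_n(p,j)\rangle$. Let $G$ be the closed convex hull of the vectors $Y_n(p,j)$ with $\langle\theta,Y_n(p,j)\rangle\ge V-\eta/2$. For each $p$ there is a $j$ with $Y_n(p,j)\in G$.

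The set $G$ lies in the ball of radius $\sigma_n$ and is weakly compact. The distance to $C$ is convex and continuous, so it attains its minimum over $G$ at some $y$. Then $y$ is the point of $G$ closest to $Py$, and therefore

$$\langle y-Py,\ g-Py\rangle\ge\|y-Py\|^2\qquad(g\in G).$$

Condition (B) at $f=y$ now forces $y=Py\in C$. Since $\langle\theta,y\rangle\ge V-\eta/2$, any $p$ with $\sup_j\langle\theta,Y_n(p,j)\rangle\le V+\eta/2$ is as required. ■

**Theorem 1.** *Let $C$ be a closed convex set that satisfies (B). Player 1 has a strategy such that, against every strategy of player 2 and for every $m\ge0$,*

$$E\Big\|\max_{2^m<n\le2^{m+1}}|\bar Y_n-P\bar Y_n|\Big\|^2\le\frac{20(m+1)^2}{4^m}\sum_{n\le2^{m+1}}\sigma_n^2. \tag{4.1}$$

*If $\sum\sigma_n^2\log^2n/n^2<\infty$, then this strategy approaches $C$.*

**Proof.** At stage $n$, compute $\theta_n$ by (3.1) from the past payoffs $g_k=Y_k$ and the points $y_k$ already chosen. Apply Lemma 1 with $\theta=\theta_n$ and $\eta=\sigma_n^2$ to obtain $p_n$ and $y_n$. Play $p_n$.

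For $\xi_n=Y_n-y_n$ we have $\|\xi_n\|^2\le4\sigma_n^2$. Conditioning on the history gives $E\langle\theta_n,\xi_n\rangle\le\sigma_n^2$. Since $|\bar Y_n-P\bar Y_n|\le2^{-m}|u_n|$ for $n>2^m$, Proposition 1 yields (4.1).

For $n\ge2$,

$$\sum_{m:\ 2^{m+1}\ge n}\frac{(m+1)^2}{4^m}=O\Big(\frac{\log^2n}{n^2}\Big).$$

Under (1.1) the right side of (4.1) is therefore summable over $m$. By Tonelli's theorem, along almost every play the squared maxima in (4.1) are a.s. summable. In particular, they tend to zero. ■

## 5 Closed Sets and Inactive Points

From now on $\chi_n$ is arbitrary and $C$ need not be convex. Let

$$\rho_n=\sup_{i,j}\|w_nY_n(i,j)\|.$$

This number depends on the history before stage $n$. In the setting of Section 4, $\rho_n\le\sigma_n/n$.

Averages of points of $C$ may now leave $C$. Instead of averaging, player 1 moves a guide within $C$ by simulating many short stages during each real one.

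**Lemma 2.** *Let $C$ satisfy (B). Fix a history, and omit the index $n$. For any $c\in C$, $\theta\in L_2$ and $\eta>0$ there are $p\in\Delta(S_1)$, $c'\in C$ and $y,a,b,v\in L_2$, with $b,v\ge0$, such that*

*(a) $\langle\theta,w(Y(p,j)-y)\rangle\le\eta$ for all $j$;*

*(b) $|c'-ac-wy|\le w^2b+v$ and $1-w\le a\le e^{-w}$; and*

*(c) $\|wy\|\le\rho$, $\|wb\|\le\rho$ and $\|v\|\le\eta$.*

**Proof.** Let $V=\inf_p\sup_j\langle\theta,wY(p,j)\rangle$, and choose $p$ that attains the infimum up to $\eta/2$. Fix an integer $L\ge1$ and put $z_0=c$. Given $z_k$, with $0\le k<L$, use (B) to choose $q_k\in\Delta(S_1)$ such that

$$\langle z_k-Pz_k,\ w(Y(q_k,j)-Pz_k)\rangle\le1/L\qquad\text{for all }j.$$

Next choose $j_k$ so that $g_k=Y(q_k,j_k)$ satisfies $\langle\theta,wg_k\rangle\ge V-\eta/2$. Set

$$z_{k+1}=z_k+\frac wL(g_k-z_k).$$

Since $0\le w\le1$, we have $\|z_k\|\le\|c\|+\rho$. Thus $\|w(g_k-z_k)\|\le K$, where $K=\|c\|+2\rho$. Writing $d_k=z_k-Pz_k$,

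$$\begin{aligned}\|d_{k+1}\|^2&\le\|z_{k+1}-Pz_k\|^2\\&\le\|d_k\|^2+\frac2L\langle d_k,w(g_k-Pz_k)\rangle-\frac2L\langle d_k,wd_k\rangle+\frac{K^2}{L^2}\le\|d_k\|^2+\frac{2+K^2}{L^2}.\end{aligned}$$

As $d_0=0$, we get $\|d_L\|\le\eta$ when $L\ge(2+K^2)/\eta^2$. For such an $L$ define

$$c'=Pz_L,\quad v=|d_L|,\quad a=\Big(1-\frac wL\Big)^L,\quad y=\frac1L\sum_{k<L}g_k,\quad b=\frac1L\sum_{k<L}|g_k|.$$

Statements (a) and (c) are immediate. Statement (b) follows from

$$z_L=ac+\frac wL\sum_{k<L}\Big(1-\frac wL\Big)^{L-1-k}g_k,$$

because $a\le e^{-w}$ and $1-w\le(1-w/L)^l\le1$ for $0\le l\le L$. ■

**Theorem 2.** *Suppose that $C$ satisfies (B) and that $\sum\rho_n^2<\infty$ along every play. Then $C$ is traceable. The strategy and the points $c_n$ can be chosen so that, in addition, $\sup_n|\bar Y_n-c_n|\in L_2$ along almost every play.*

**Proof.** Fix $c_0\in C$. At stage $n$, compute $\theta_n$ from $\xi_1,\dots,\xi_{n-1}$ by (3.4). Apply Lemma 2 with $c=c_{n-1}$, $\theta=\theta_n$ and $\eta=2^{-n}$ to obtain $p_n,c_n,y_n,a_n,b_n,v_n$. Play $p_n$, and set $\xi_n=w_n(Y_n-y_n)$.

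Whatever the strategy of player 2, the non-negative process $\Phi_n$ of Proposition 2 satisfies

$$E(\Phi_n\mid\text{history before stage }n)\le\Phi_{n-1}+2^{1-n}+4\rho_n^2.$$

A non-negative process whose conditional expected increments are bounded above by non-negative predictable terms converges to a finite limit, with probability one, on the event that these terms are summable (Robbins and Siegmund, 1971). Hence $\Phi_n$ is bounded along almost every play. Fix such a play. By Proposition 2, $\sum\xi_n$ converges a.s., and its partial sums are dominated by a function in $L_2$.

Let $D_n=\bar Y_n-c_n$. Then

$$D_n=a_nD_{n-1}+\xi_n+\zeta_n, \tag{5.1}$$

where $\zeta_n=(1-w_n-a_n)\bar Y_{n-1}-(c_n-a_nc_{n-1}-w_ny_n)$. By Lemma 2(b),

$$|\zeta_n|\le w_n^2|\bar Y_{n-1}|+w_n^2b_n+v_n.$$

At a given point of $\Omega$, let $\tilde Y_1,\tilde Y_2,\dots$ be the payoffs at its active stages, followed by zeros if there are finitely many. Then

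$$\sum_nw_n^2|\bar Y_{n-1}|\le\sum_l|\tilde Y_l|\sum_{k>l}\frac1{k^2(k-1)}\le\sum_l\frac{|\tilde Y_l|}{l^2}=\sum_nw_n^2|Y_n|.$$

Since $\sum w_n^2\le2$, the Cauchy–Schwarz inequality gives

$$\sum_n|\zeta_n|\le\Big(2\sum_nw_n^2(|Y_n|+b_n)^2\Big)^{1/2}+\sum_nv_n.$$

The right side has norm at most $(8\sum\rho_n^2)^{1/2}+1$. Consequently the tails $T_n=\sum_{k>n}(\xi_k+\zeta_k)$ are well defined, tend to zero a.s., and satisfy $\sup_n|T_n|\in L_2$.

Put $U_n=D_n+T_n$. By (5.1), $U_n=a_nU_{n-1}+(1-a_n)T_{n-1}$. Since $0\le a_n\le e^{-w_n}$, for $n>m\ge0$ we obtain

$$|U_n|\le\exp\Big(-\sum_{m<k\le n}w_k\Big)|U_m|+\sup_{k\ge m}|T_k|.$$

Taking $m=0$ shows that $\sup_n|D_n|\in L_2$. On $\Omega_\infty$, letting first $n$ and then $m$ tend to infinity shows that $U_n\to0$ a.s. Hence $D_n\to0$ a.s. there. ■

**Corollary 1.** *Under the hypotheses of Theorem 2, $C$ is approachable in each of the following cases:*

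*(a) $C$ is decomposable;*

*(b) $C$ is regular, and $\mu(\Omega_\infty)=1$ along every play.*

**Proof.** Combine Theorem 2 and Proposition 3. ■

**Remark.** The assumptions in (b) are among those of Lehrer's Theorem 4, on which his Theorem 6 rests. If all payoffs are dominated by $B\in L_2$, then $\sum\rho_n^2\le\sum\|w_nB\|^2\le2\|B\|^2$. Thus Corollary 1 extends that theorem from dominated payoffs to Kolmogorov's condition. When $\chi_n\equiv1$, it shows that the origin is approachable under (B) as soon as $\sum\sigma_n^2/n^2<\infty$.

## 6 Sharpness and the Laws of Large Numbers

Theorem 1 has the hypothesis of the strong law for orthogonal variables, while Theorem 2 has that of the strong law for independent variables. This section shows that the difference is real. In the games below $\Omega=[0,1]$ with Lebesgue measure, player 1 chooses a sign, and player 2 has a single action.

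### 6.1 The growth conditions

We use Menshov's lemma (Menshov, 1923; see Kashin and Saakyan, 1989, Chapter 8). It states that there is a constant $\gamma>0$ such that for every $L\ge2$ some orthonormal functions $\psi_1,\dots,\psi_L$ on $[0,1]$ satisfy

$$\max_{n\le L}|\psi_1+\dots+\psi_n|\ge\gamma\sqrt L\log L$$

on a set of measure at least $\gamma$.

Let $J_1,J_2,\dots$ be consecutive intervals of integers, of sizes $L_m\ge2$. Let $0<\pi_m\le1$ satisfy $\sum\pi_m=\infty$. For each $m$ take a Menshov system $(\psi_k)_{k\in J_m}$, a fair sign $\epsilon_m$ and an event $E_m$ of probability $\pi_m$, with all these objects independent. The functions $\pi_m^{-1/2}\epsilon_m\mathbf 1_{E_m}\psi_k$, for $k\in J_m$ and $m\ge1$, are orthonormal. Transfer them affinely to $\Omega''=(\frac12,1]$, multiply them by $\sqrt2$, extend them by zero, and call the results $\phi_k$. By the Borel–Cantelli lemma, a.s. on $\Omega''$,

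$$\max_{n\in J_m}\Big|\sum_{k\in J_m,\ k\le n}\phi_k\Big|\ge\gamma\sqrt{L_m/\pi_m}\,\log L_m\quad\text{for infinitely many }m. \tag{6.1}$$

Let $(e_k)$ be an orthonormal system supported on $\Omega'=[0,\frac12]$, and let $\beta_k\in(0,\infty]$. Define the closed convex set

$$C=\Big\{\sum_k(a_ke_k+b_k\phi_k):\ |a_k|\le b_k\le\beta_k,\ \sum_kb_k^2<\infty\Big\}. \tag{6.2}$$

The projection on $C$ acts separately in the orthogonal planes spanned by $e_k$ and $\phi_k$. In the $k$-th plane it maps

$$ae_k\longmapsto\tfrac12ae_k+\tfrac12|a|\phi_k\qquad(|a|\le\beta_k). \tag{6.3}$$

The coefficient of $\phi_k$ does not depend on the sign of $a$, so player 1 cannot influence it by choosing signs.

**Theorem 3.** *Let $\sigma_n>0$.*

*(a) Suppose that $\sigma_n/n$ is non-increasing and $\sum\sigma_n^2\log^2n/n^2=\infty$. Then in some game with $\chi_n\equiv1$ and $\|Y_n\|\le\sigma_n$, a closed convex cone satisfies (B) and is not approachable.*

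*(b) Suppose that $\sum\sigma_n^2/n^2=\infty$. Then in some such game $\{0\}$ satisfies (B) and is not traceable.*

*In both cases convergence fails along every play.*

**Proof.** (a) For $m\ge1$ let $J_m=(2^m,2^{m+1}]$ and $s_m=\sigma_{2^{m+1}}/2$. Monotonicity gives $s_m\le\sigma_n$ for $n\in J_m$, and

$$\sum_{n\in J_{m+1}}\frac{\sigma_n^2\log^2n}{n^2}\le2(m+2)^2s_m^22^{-m}.$$

Hence the numbers $\pi_m=\min\{1,m^2s_m^22^{-m}\}$ have an infinite sum. Take $C$ as in (6.2) with $\beta_k=\infty$. Let $Y_1=Y_2=0$, and let $Y_n=\pm s_me_n$ for $n\in J_m$. The uniform mixed action yields $0\in C$, so (B) follows from (2.1).

Let $u_n=n(\bar Y_n-P\bar Y_n)$. By (6.3), along any play,

$$u_n-u_{2^m}=-\frac{s_m}2\sum_{2^m<k\le n}\phi_k\quad\text{on }\Omega''\qquad(n\in J_m).$$

By (6.1), a.s. on $\Omega''$ there are infinitely many $m$ with

$$\max_{n\in J_m}|u_n-u_{2^m}|\ge\frac\gamma2\,s_m\,m\sqrt{2^m/\pi_m}. \tag{6.4}$$

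The right side is at least $\gamma2^{m-1}$. Therefore $u_n/n$ does not tend to zero.

(b) Take independent events $E_n$ with $\mu(E_n)=\min\{1,\sigma_n^2/n^2\}$, and let $Y_n=\pm n\mathbf 1_{E_n}$. The uniform mixed action gives (B). Almost surely $|Y_n|=n$ infinitely often, which is incompatible with $\bar Y_n\to0$. ■

### 6.2 The conditions on the target

**Example 2.** *There is a game with $\chi_n\equiv1$ and $|Y_n|\equiv1$ in which a compact non-convex set satisfies (B) and is not approachable.*

Take fair signs $e_n$ and events $E_n$ with $\mu(E_n)=1/n$, all independent. Let $Y_n=\pm e_n$. For a history $h=(i_1,\dots,i_n)\in\{-1,1\}^n$, $n\ge1$, put

$$x_h=\frac1n\sum_{k\le n}i_ke_k,\qquad c_h=\frac{x_h+\mathbf 1_{E_n}}2.$$

Then $\|x_h\|^2=1/n$ and $\|c_h\|^2=\|x_h\|^2/2$. Let $C$ be the union of the segments $[0,c_h]$. It is compact, since there are finitely many histories of each length and $\|c_h\|\to0$ as the length grows. For every $f$ the segment $[0,Pf]$ lies in $C$, so $\langle f-Pf,-Pf\rangle\le0$. The uniform mixed action therefore gives (B).

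The squared distance from $x_h$ to the line spanned by $c_{h'}$ is

$$\|x_h\|^2-\frac{\langle x_h,x_{h'}\rangle^2}{2\|x_{h'}\|^2}\ge\frac{\|x_h\|^2}2,$$

with equality only if $h'=\pm h$. For $h'=h$ this distance is attained at $c_h$. For $h'=-h$ the closest point of the segment is $0$, which is farther. Thus $c_h$ is the unique closest point to $x_h$, and

$$\bar Y_n-P\bar Y_n=\tfrac12(\bar Y_n-\mathbf 1_{E_n}).$$

Along every play, $\bar Y_n\to0$ a.s. by the strong law, while infinitely many $E_n$ occur a.s. So $C$ is not approachable, although it is traceable by Theorem 2.

This contradicts Lehrer's Theorem 5 as stated for general closed sets. The gap is in the last step of the proof of his Theorem 3, where the estimates give $\|h_i\|^2=O(i^{4/3-\delta})$ rather than $O(i^{1/3-\delta})$. For convex sets, Proposition 4 supplies a proof.

**Example 3.** *There is a game with payoffs dominated by a function in $L_2$, and with $\Omega_\infty=\Omega$, in which a compact convex set satisfies (B) and is not approachable.*

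In the construction of Section 6.1 take $\pi_m=1$, and take $L_m$ so large that

$$\gamma\,2^{-(m+1)/2}\log L_m\ge2(m+1).$$

Partition $\Omega'$ into sets $A_k$ with $\mu(A_k)=2^{-m-1}/L_m$ for $k\in J_m$. For such $k$ put

$$e_k=\mu(A_k)^{-1/2}\mathbf 1_{A_k},\qquad\beta_k=\frac{\mu(A_k)^{1/2}}{m+1}.$$

Since $\sum\beta_k^2<\infty$, the set $C$ of (6.2) is compact.

The game is played in rounds. Round $m$ begins with a *global* stage, at which all points are active and the payoff is $\sum_{l<m}\sum_{k\in J_l}\beta_k\phi_k$ regardless of the action. It continues with one *local* stage for each $k\in J_m$, in increasing order. At this stage only $A_k$ is active and the payoff is $\pm\mathbf 1_{A_k}$. All payoffs are dominated by $1+\sum_l|\sum_{k\in J_l}\beta_k\phi_k|$. This function is in $L_2$, since its $l$-th term has norm $2^{-(l+1)/2}/(l+1)$.

Let $y$ be the stage payoff of the uniform mixed action. By (2.1), condition (B) holds provided that $c\mapsto c+w_n(y-c)$ maps $C$ into itself. At a local stage this map only shrinks one coordinate $a_k$. At the global stage of round $m$ it acts on the plane of $k\in J_l$ as follows. If $l\ge m$, it multiplies $(a_k,b_k)$ by $1-1/m$. If $l<m$, it shrinks $a_k$ and moves $b_k$ toward $\beta_k$. In every case the inequalities $|a_k|\le b_k\le\beta_k$ are preserved.

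Just before local stage $k$, the average has component zero in the $k$-th plane. The stage changes this component to $\pm\beta_ke_k$ and changes nothing else. By (6.3), on $\Omega''$ the difference $\bar Y_n-P\bar Y_n$ changes by $-\beta_k\phi_k/2$. By (6.1) and the choice of $L_m$, a.s. on $\Omega''$ this difference oscillates by at least 1 in infinitely many rounds. This happens along every play, so $C$ is not approachable.

Moreover, the realized payoffs of any play satisfy

$$\langle\bar Y_{n-1}-P\bar Y_{n-1},\ w_n(Y_n-P\bar Y_{n-1})\rangle\le0\qquad\text{for every }n.$$

At a global stage this was just shown. At local stage $k$ the first factor vanishes on $A_k$. Hence conditions (a)–(d) of Lehrer's Theorem 4 hold while its conclusion fails. This disproves the second conjecture in his Section 7.1.

## 7 Final Remarks

### 7.1 The almost sure speed of convergence

Let $\chi_n\equiv1$ and $\sigma_n\equiv1$. Multiply (4.1) by $2^m(m+1)^{-3-2\varepsilon}$ and sum over $m$. It follows that for every $\varepsilon>0$ the strategy of Theorem 1 ensures, along almost every play,

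$$\bar Y_n-P\bar Y_n=o\big(n^{-1/2}\log^{3/2+\varepsilon}n\big)\quad\text{a.s.}$$

The exponent $3/2$ is the best possible. In the game of Theorem 3(a), take instead $s_m=1$ and $\pi_m=1/(m\log(m+1))$. Then (6.4) shows that along every play, a.s. on $\Omega''$,

$$\limsup_n\frac{\sqrt n\,|\bar Y_n-P\bar Y_n|}{\log^{3/2}n}=\infty.$$

In particular, no strategy attains the rate of the law of the iterated logarithm for general convex targets.

### 7.2 Open questions

Theorems 1 and 3 determine the admissible sequences $\sigma_n$ for convex targets when $\sigma_n/n$ is non-increasing. We do not know the exact condition for arbitrary sequences. With inactive points, Example 3 shows that $\sum\rho_n^2<\infty$ does not make every convex set that satisfies (B) approachable. We do not know whether $\sum\rho_n^2\log^2n<\infty$ does, when almost every point is active infinitely often.
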